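\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\sC}{{\sf C}}
\newcommand{\sO}{{\sf O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rk}{{\rm rk}}
\newcommand{\cl}{{\rm cl}}
\newcommand{\SSC}{{\rm SSC}}

\title{A Dichotomy for the Strongly Stable Matching Problem\\ with Closures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study one-to-one matchings between doctors and hospitals whose preference lists may have ties.
Some hospitals are closable, which means that they cannot take part in a blocking pair while they are unmatched.
The others are ordinary.
Kamiyama showed that deciding whether a strongly stable matching exists in this model is NP-complete when all lists have length at most three, and he found two tractable cases.
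We extend these three results to a dichotomy.
The shape of a doctor's list records its ties and the positions of the closable hospitals.
For every family of shapes closed under deleting entries, and every pair of bounds on the list lengths of closable and of ordinary hospitals, an explicit criterion tells whether the problem is NP-complete or solvable in polynomial time.
In particular, the problem is NP-complete even if each hospital lists at most two doctors and is indifferent between them, each doctor lists at most three hospitals, and the only strict preferences are for closable hospitals over ordinary ones.
Neither length bound can be lowered unless ${\rm P} = {\rm NP}$.
\end{abstract}

\section{Introduction}

We study how to match doctors with hospitals, one to one, when each agent ranks some of the agents on the other side.
If all rankings are strict, then a stable matching always exists~\cite{GaleS62}.
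If the rankings have ties, then the answer depends on which pairs are allowed to block.

Three choices are standard~\cite{Irving94}.
Under weak stability, a pair blocks when both members would gain.
Under super-stability, it blocks when neither would lose.
Strong stability lies between them: a pair blocks when one member would gain and the other would not lose.
Some instances have no strongly stable matching, but existence can be tested in polynomial time~\cite{Irving94,Manlove99}.

Kamiyama~\cite{Kamiyama24} introduced the strongly stable matching problem with closures.
Here some hospitals are \emph{closable}.
Such a hospital closes if it receives no doctor, and then it belongs to no blocking pair.
We call the other hospitals \emph{ordinary}.
The model contains both strongly stable matching and envy-free house allocation~\cite{GanSV19}.
Kamiyama proved that the problem is NP-complete even if all lists have length at most three and every doctor ranks the closable hospitals strictly above the ordinary ones.
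He also gave polynomial-time algorithms for two cases.
In the first, every doctor ranks the ordinary hospitals strictly above the closable ones.
In the second, every doctor lists at most two hospitals.
To our knowledge, these are the strongest results known for the problem.

Our contribution is a dichotomy that contains all three results (Theorem~\ref{theorem:main}).
Fix any family of permitted shapes for the doctors' lists that is closed under deleting entries.
Fix also a bound, possibly infinite, on the list length of each of the two kinds of hospitals.
The hospitals' preferences are otherwise arbitrary.
We determine the complexity of every class of instances obtained in this way.
It depends only on the two bounds and on the permitted shapes with at most three entries.
The central pattern is a \emph{fork}: three hospitals $h' \succsim h \succsim h''$ in a doctor's list such that $h' \succ h''$ and $h''$ is ordinary.

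On the hard side, we obtain NP-completeness when doctors list at most three hospitals, hospitals list at most \emph{two} doctors and have \emph{no strict preferences}, and doctors care only about whether a hospital is closable (Corollary~\ref{corollary:hardness}).
These instances form a proper subclass of those in \cite[Theorem~1]{Kamiyama24}, and both length bounds are best possible unless ${\rm P} = {\rm NP}$.
On the tractable side, we give three algorithms.
The first extends Kamiyama's first case by allowing ties between closable and ordinary hospitals (Theorem~\ref{theorem:separate}).
The second applies when the middle hospital of every fork lists at most two doctors if it is ordinary, and one doctor if it is closable (Theorem~\ref{theorem:pivot}).
A list of length two has no fork, so this extends Kamiyama's second case.
The third applies when the ordinary hospitals have lists of length at most one, two or three, where the permitted length depends on how the doctors rank them (Theorem~\ref{theorem:degree}).

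\paragraph{Related work.}

Without closures, Kavitha, Mehlhorn, Michail, and Paluch~\cite{KavithaMMP07} gave a faster algorithm for strong stability.
Manlove~\cite{Manlove02} showed that strongly stable matchings form a distributive lattice up to indifference, and Garg~\cite{Garg22} treated stability with ties as a search over vectors of ranks.

Cseh and Heeger~\cite{CsehH20} proved that strong stability becomes NP-complete when a prescribed set of edges cannot block.
With closures, the exempt edges depend on the matching.
Hospitals that may close also occur in models with lower quotas~\cite{BiroFIM10,BoehmerH20}.

We use several earlier ideas.
Our reduction starts from the same satisfiability problem as that of \cite{Kamiyama24}.
It also borrows two devices from that reduction: a doctor who is indifferent between two ordinary hospitals, and a doctor whose move to her third choice constrains her second choice.
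The ascending procedure in Lemma~\ref{lemma:extreme}(i) is a form of the preprocessing in \cite[Lemma~4]{Kamiyama24}, which follows \cite{Irving94,Manlove99}; see also \cite{GanSV19} and the auction in \cite{DemangeGS86}.
Our description of stability by two covering conditions is analogous to the description of Walrasian prices by overdemanded and underdemanded sets, due to Mishra and Talman~\cite{MishraT10}.

\section{Problem Formulation}
\label{section:formulation}

An instance has a finite simple bipartite graph $G = (D,H;E)$, where $D$ is the set of doctors and $H$ is the set of hospitals, and a set $S \subseteq H$.
The hospitals in $S$ are \emph{closable}, and those in $H \setminus S$ are \emph{ordinary}.
Each vertex $v$ has a complete and transitive relation $\succsim_v$ on its neighbors, called its \emph{list}.
We write $\succ_v$ for strict preference and $\sim_v$ for indifference.
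The classes of $\sim_v$, including singletons, are the \emph{ties} of $v$.
The symbol $\emptyset$ stands for having no partner, which is strictly worse than having any neighbor.
Lists are displayed in the form $d \colon h_1 \succ h_2 \sim h_3$.

For a matching $\mu \subseteq E$, let $\mu(v)$ be the partner of $v$, or $\emptyset$ if there is none.
An edge $(d,h) \in E \setminus \mu$ \emph{blocks} $\mu$ if $h \succsim_d \mu(d)$ and one of the following holds.
\begin{description}
\item[(B1)] $\mu(h) = \emptyset$ and $h$ is ordinary.
\item[(B2)] $\mu(h) \neq \emptyset$, $d \succsim_h \mu(h)$, and at least one of $h \succ_d \mu(d)$ and $d \succ_h \mu(h)$ holds.
\end{description}
A matching is \emph{stable} if no edge blocks it.
This is equivalent to the definition in \cite{Kamiyama24}.
To \emph{solve} an instance is to find a stable matching or to report correctly that there is none.
Statements about NP-completeness refer to the question of existence.

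The \emph{shape} of a doctor's list is obtained by writing $\sC$ for each closable hospital and $\sO$ for each ordinary one.
The order within a tie is immaterial.
A family $\F$ of shapes is \emph{hereditary} if it is closed under deleting entries.
For a hereditary family $\F$ and $\Delta_\sC, \Delta_\sO \in \{1,2,\dots\} \cup \{\infty\}$, let $\SSC(\F,\Delta_\sC,\Delta_\sO)$ be the restriction of the problem to the instances in which
\begin{itemize}
\item the list of every doctor has a shape in $\F$, and
\item closable hospitals have degree at most $\Delta_\sC$, and ordinary hospitals have degree at most $\Delta_\sO$.
\end{itemize}
The input is promised to satisfy these conditions, so $\F$ need not be finite or even decidable.

A \emph{fork} of a doctor $d$ is a triple $(h',h,h'')$ of distinct neighbors of $d$ such that
\begin{equation*}
h' \succsim_d h \succsim_d h'', \qquad h' \succ_d h'', \qquad h'' \notin S.
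\end{equation*}
The middle hospital $h$ of a fork is called a \emph{pivot}.
The shape of a fork has the form
\begin{equation} \label{eq:fork}
X \rhd_1 Y \rhd_2 \sO, \quad \mbox{where $X,Y \in \{\sC,\sO\}$ and }
(\rhd_1,\rhd_2) \in \{(\succ,\succ), (\sim,\succ), (\succ,\sim)\}.
\end{equation}
We call such a shape an \emph{ordinary fork} if $Y = \sO$, and a \emph{closable fork} if $Y = \sC$.
The shape $\sC \sim \sO \succ \sO$ is both.
Finally, put
\begin{equation*}
\beta(\F) :=
\begin{cases}
2 & \mbox{if $\F$ contains $\sO \sim \sO$,}\\
3 & \mbox{if $\F$ contains $\sO \succ \sO$ but not $\sO \sim \sO$,}\\
4 & \mbox{otherwise.}
\end{cases}
\end{equation*}

\begin{theorem} \label{theorem:main}
Let $\F$ be hereditary, and let $\Delta_\sC, \Delta_\sO \in \{1,2,\dots\} \cup \{\infty\}$.
Then $\SSC(\F,\Delta_\sC,\Delta_\sO)$ is {\rm NP}-complete if $\F$ contains $\sC \succ \sO$ and at least one of the following holds.
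\begin{description}
\item[(H1)] $\F$ contains an ordinary fork, and $\Delta_\sO \ge 3$.
\item[(H2)] $\F$ contains a closable fork, $\Delta_\sC \ge 2$, and $\Delta_\sO \ge \beta(\F)$.
\end{description}
In every other case, it can be solved in polynomial time.
\end{theorem}

The first assertion is proved in Section~\ref{section:hardness}.
The second is derived from our three algorithms at the beginning of Section~\ref{section:degree}.

\section{Hardness}
\label{section:hardness}

This section proves the hard side of the dichotomy.

\begin{theorem} \label{theorem:hardness}
If a hereditary family $\F$ contains $\sC \succ \sO$ and {\rm (H1)} or {\rm (H2)} holds, then $\SSC(\F,\Delta_\sC,\Delta_\sO)$ is {\rm NP}-complete, even when every doctor has degree at most three.
\end{theorem}
\begin{proof}
Stability can be checked edge by edge, so the problem is in NP.
We reduce from $(3,{\rm B}2)$-{\sc sat}.
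This is the satisfiability problem for CNF formulas in which each clause has exactly three literals and each literal occurs in exactly two clauses.
It is NP-complete~\cite[Theorem~1]{BermanKS03}.

Fix a shape $X \rhd_1 Y \rhd_2 \sO$ in $\F$ as in \eqref{eq:fork}, with $Y = \sO$ if (H1) holds and $Y = \sC$ otherwise.
Put $\beta := \beta(\F)$.
If $Y = \sO$, then $\F$ contains $\sO \rhd_2 \sO$, and so $\beta \le 3$.
Let $\rhd_3$ be the member of $\{\succ,\sim\}$ that is different from $\rhd_2$.
We first give the reduction for $X = \sC$.
The case $X = \sO$ is deduced from it at the end.

In the gadgets, the letters $c,s$ denote closable hospitals, and $o,p,q,r$ denote ordinary hospitals.
Names are local to each copy of a gadget.
A hospital named with the letter $s$ has only one neighbor, and we omit its list.
The following facts will be used repeatedly.

\begin{lemma} \label{lemma:basic}
Let $\mu$ be a matching.
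\begin{description}
\item[(i)] If $\mu$ is stable, then every ordinary hospital in the first tie of some doctor is matched.
\item[(ii)] If $\mu$ is stable and $d$ is an unmatched doctor, then every ordinary neighbor $h$ of $d$ is matched and satisfies $\mu(h) \succ_h d$.
\item[(iii)] Suppose that $d \colon h' \rhd_1 h \rhd_2 h''$, that $d \rhd_3 d'$ in the list of $h$, and that $\mu(h) = d' \neq d$.
Then $(d,h)$ blocks $\mu$ if $\mu(d) = h''$, and does not block $\mu$ if $\mu(d) = h'$.
\end{description}
\end{lemma}
\begin{proof}
Parts (i) and (ii) follow directly from (B1) and (B2).
The first assertion of (iii) holds because one of $\rhd_2,\rhd_3$ is strict.
The second is clear if $\rhd_1$ is strict.
Otherwise $\rhd_2$ is strict and $\rhd_3$ is not, so both $d$ and $h$ are indifferent.
\end{proof}

An \emph{input} is a designated doctor $a$ with a list $a \colon s \rhd_1 h \rhd_2 p(a)$.
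It is \emph{on} if it is matched to $p(a)$, and \emph{at rest} if it is matched to $s$.
When $a$ is at rest, the edge $(a,p(a))$ does not block.

Our first gadget is a \emph{selector}.
It is attached to two or three given inputs, and it supplies their hospitals $p(a)$.

\begin{lemma} \label{lemma:selector}
There is a selector for three inputs $a_1,a_2,a_3$ with the following properties.
\begin{description}
\item[(S1)] In every stable matching, at least one $a_i$ is on.
\item[(S2)] For each $i$, the vertices of the selector can be assigned so that $a_i$ is on and, provided that the other given inputs are at rest, no edge at a hospital of the selector blocks.
\end{description}
\end{lemma}
\begin{proof}
We begin with a selector for two inputs $a_1,a_2$.
It depends on $\beta$ as follows, where $p(a_i)$ is the hospital that lists $a_i$.
\begin{equation*}
\begin{array}{c|l|l}
\beta & \mbox{new doctors} & \mbox{hospitals} \\ \hline
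2 & v \colon p \sim p' & p \colon a_1 \sim v, \quad p' \colon a_2 \sim v \\
3 & v \colon p \succ r, \quad w \colon r, \quad w' \colon r & p \colon a_1 \sim a_2 \succ v, \quad r \colon v \succ w \sim w' \\
4 & w \colon p, \quad w' \colon p & p \colon a_1 \sim a_2 \succ w \sim w'
\end{array}
\end{equation*}
For (S1), consider a stable matching.
If $\beta = 2$, then both $p$ and $p'$ are matched by Lemma~\ref{lemma:basic}(i), and $v$ takes at most one of them.
If $\beta \ge 3$, then one of $w,w'$ is unmatched, and Lemma~\ref{lemma:basic}(ii) applies.
For $\beta = 4$, it shows that $p$ is matched to an input.
For $\beta = 3$, it shows that $r$ is matched to $v$, and then $(v,p)$ blocks unless $p$ is matched to an input.

For (S2), match $a_i$ to $p(a_i)$.
If $\beta = 2$, match $v$ to the other hospital; both ends of $(v,p(a_i))$ are then indifferent.
If $\beta = 3$, match $v$ to $r$.
For $\beta \ge 3$, each hospital strictly prefers its partner to every other new doctor on its list.
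Hence no edge blocks.

Now suppose that $Y = \sO$, so that $\beta \le 3$.
If $\beta = 2$, we add $a_3$ to the tie of $p'$, and the same argument applies.
If $\beta = 3$, we replace $a_2$ in the list of $p$ by a new doctor $b$, and we add
\begin{equation*}
b \colon p' \succ p, \qquad p' \colon a_2 \sim a_3 \succ b.
\end{equation*}
As before, a stable matching assigns $a_1$ or $b$ to $p$.
In the latter case, $(b,p')$ blocks unless $a_2$ or $a_3$ is on.
This gives (S1).
For (S2), use $(v,r),(a_1,p),(b,p')$ if $i = 1$, and $(v,r),(b,p),(a_i,p')$ if $i \in \{2,3\}$.
The unused edge of $b$ is strictly worse for $b$ in the first case, and for $p'$ in the second.

Finally, suppose that $Y = \sC$.
We introduce three auxiliary inputs $b_1,b_2,b_3$ and the lists
\begin{gather*}
b_j \colon s_j \rhd_1 c_j \rhd_2 p(b_j) \quad (j = 1,2,3), \qquad
g \colon c_1 \rhd_1 c_2 \rhd_2 o, \qquad g' \colon c_3 \succ o,\\
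c_1 \colon b_1 \rhd_3 g, \qquad c_2 \colon b_2 \rhd_3 g, \qquad c_3 \colon b_3 \rhd_3 g', \qquad o \colon g \sim g'.
\end{gather*}
For each $j$, we attach a two-input selector to $a_j,b_j$.
If no $a_j$ is on in a stable matching, then every $b_j$ is on.
By Lemma~\ref{lemma:basic}(iii), neither $g$ nor $g'$ is then matched to a closable hospital.
So one of them is unmatched, which contradicts Lemma~\ref{lemma:basic}(ii) at $o$.
This gives (S1).

For (S2), use the two-input selectors to turn on $a_i$ and both $b_j$ with $j \neq i$, and put $b_i$ at rest.
Match $c_i$ to its neighbor in $\{g,g'\}$, and match the other of $g,g'$ to $o$.
For $j \neq i$, the hospitals $s_j,c_j$ are closed.
The edge $(b_i,c_i)$ does not block by Lemma~\ref{lemma:basic}(iii).
The unused edge at $o$ does not block, since $o$ is indifferent and the partner of $c_i$ does not strictly prefer $o$.
\end{proof}

Our second gadget is a \emph{splitter}.
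It contains one input $a$ and two doctors $u_1,u_2$, called \emph{outputs}.
The list of $u_i$ ends with an ordinary hospital $q_i$.
The hospitals $p(a),q_1,q_2$ lie outside the splitter.

\begin{lemma} \label{lemma:splitter}
There is a splitter with the following properties.
\begin{description}
\item[(T1)] If $a$ is on in a stable matching $\mu$, then $\mu(u_i) \in \{q_i,\emptyset\}$ for $i = 1,2$.
\item[(T2)] The vertices of the splitter have two assignments, called \emph{busy} and \emph{idle}, in which no edge at a hospital of the splitter blocks.
In the busy one, $a$ is on and each $u_i$ is matched to $q_i$.
In the idle one, $a$ is at rest and each $u_i$ has a partner in the splitter that it likes at least as much as $q_i$, and strictly more if $Y = \sC$.
\end{description}
\end{lemma}
\begin{proof}
There are three constructions.

\emph{Case 1: $Y = \sO$.}
Write $f_0 := a$, and use the lists
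\begin{gather*}
f_0 \colon s_0 \rhd_1 o_1 \rhd_2 p(a), \qquad
f_1 \colon s_1 \rhd_1 o_2 \rhd_2 o_1, \qquad
f_2 \colon s_2 \succ o_2,\\
u_i \colon o_i \rhd_2 q_i, \qquad o_i \colon f_i \succ f_{i-1} \rhd_3 u_i \qquad (i = 1,2).
\end{gather*}
In a stable matching, $o_1$ and $o_2$ are matched by Lemma~\ref{lemma:basic}(i).
If $a$ is on, then Lemma~\ref{lemma:basic}(iii) excludes $(u_1,o_1)$, so $o_1$ is matched to $f_1$.
The same lemma then excludes $(u_2,o_2)$.
This proves (T1).

The busy assignment also uses $(f_1,o_1)$ and $(f_2,o_2)$.
Each $o_i$ has its unique first choice, and each $s_j$ is closed.
The idle assignment consists of all edges $(f_j,s_j)$ and $(u_i,o_i)$.
Here $f_i$ strictly prefers $s_i$ to $o_i$, and $(f_{i-1},o_i)$ does not block by Lemma~\ref{lemma:basic}(iii).

\emph{Case 2: $Y = \sC$ and $\rhd_2$ is $\succ$.}
Use the lists
\begin{gather*}
a \colon s \rhd_1 c_1 \succ p(a), \qquad
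u_1 \colon c_1 \rhd_1 c_2 \succ q_1, \qquad
u_2 \colon c_2 \succ q_2,\\
c_1 \colon a \sim u_1, \qquad c_2 \colon u_1 \sim u_2.
\end{gather*}
If $a$ is on in a stable matching, then Lemma~\ref{lemma:basic}(iii) excludes $(u_1,c_1)$.
If one output were matched to $c_2$, then the other would strictly prefer $c_2$ to its own assignment and would block with it.
This proves (T1).

In the busy assignment, $s,c_1,c_2$ are closed.
The idle assignment is $(a,s),(u_1,c_1),(u_2,c_2)$.
Lemma~\ref{lemma:basic}(iii) shows that neither $(a,c_1)$ nor $(u_1,c_2)$ blocks it.

\emph{Case 3: $Y = \sC$ and $\rhd_2$ is $\sim$.}
Now $\rhd_1$ and $\rhd_3$ are strict.
Use the lists
\begin{gather*}
a \colon s \succ c_1 \sim p(a), \qquad
f \colon c_1 \succ c_2 \sim o, \qquad
g \colon o \sim c_3, \qquad
u_1 \colon c_2 \succ q_1, \qquad
u_2 \colon c_3 \succ q_2,\\
c_1 \colon a \succ f, \qquad c_2 \colon f \succ u_1, \qquad o \colon f \succ g, \qquad c_3 \colon g \sim u_2.
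\end{gather*}
If $a$ is on in a stable matching, then Lemma~\ref{lemma:basic}(iii) excludes $(f,c_1)$.
Hence $f$ is matched to $o$, as otherwise $(f,o)$ blocks.
The same lemma now excludes $(u_1,c_2)$.
If $u_2$ were matched to $c_3$, then $g$ would be unmatched and $(g,c_3)$ would block.
This proves (T1).

The busy assignment also uses $(f,o)$, and it leaves $g$ unmatched.
Then $o$ has its unique first choice, and the other hospitals are closed.
The idle assignment is $(a,s),(f,c_1),(g,o),(u_1,c_2),(u_2,c_3)$.
Here $a$ and $f$ have their unique first choices, and both ends of $(g,c_3)$ are indifferent.
\end{proof}

We now assemble the instance.
Take one splitter for each occurrence of a literal in the formula.
For each clause, attach a selector to the inputs of its three splitters.
Each occurrence has exactly two complementary occurrences, and we allot one output to each of them.
Thus each pair of complementary occurrences has its own pair $u,u'$ of outputs.
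We let $u$ and $u'$ share their external hospital $q$, and we set
\begin{equation*}
\begin{cases}
q \colon u \sim u' & \mbox{if $Y = \sC$,}\\
q \colon u \sim u' \sim e, \quad e \colon s \succ q & \mbox{if $Y = \sO$,}
\end{cases}
\end{equation*}
where $e$ and $s$ are new vertices.

Every doctor's list of length three has the chosen fork shape.
Every other doctor's list has shape $\sC \succ \sO$, $Y \rhd_2 \sO$, or $\sO$, or else $\sO \sim \sO$ when $\beta = 2$, or $\sO \succ \sO$ when $\beta = 3$.
All these shapes belong to $\F$.
If $Y = \sO$, then closable hospitals have degree one and ordinary hospitals have degree at most three.
If $Y = \sC$, then the respective degrees are at most two and at most $\beta$.
So we have an instance of $\SSC(\F,\Delta_\sC,\Delta_\sO)$, of size linear in that of the formula.

Suppose that the instance has a stable matching.
By (S1), each clause has an occurrence whose input is on.
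If the inputs of two complementary occurrences were both on, then by (T1) one of the corresponding outputs $u,u'$ would be unmatched.
This contradicts Lemma~\ref{lemma:basic}(ii) at their hospital $q$.
Hence all occurrences whose inputs are on can be made true together, and the formula is satisfiable.

Conversely, take a satisfying assignment, and choose one true occurrence in each clause.
Make the chosen splitters busy and the others idle, and assign the selectors by (S2).
Each shared hospital $q$ receives at most one output.
If $Y = \sO$, match the doctor $e$ to $q$ when $q$ receives no output, and to $s$ otherwise; the edge $(e,s)$ never blocks.
By (S2) and (T2), it remains to check the edges at the hospitals $q$.
If $Y = \sC$, then an output that is not matched to $q$ strictly prefers its partner.
If $Y = \sO$, then $q$ is matched and indifferent, and no doctor strictly prefers $q$ to its partner.
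So the matching is stable.
This settles the case $X = \sC$.

Now let $X = \sO$.
Build the above instance $I$ for the shape $\sC \succ Y \rhd_2 \sO$, with the same $\beta$.
This shape need not belong to $\F$, but that does not affect the equivalence between $I$ and the formula.
For each doctor $d \colon c \succ h \rhd_2 p$ of degree three in $I$, add a doctor $d^\ast$ and an ordinary hospital $o_d$.
Let $d^\ast$ take the place of $d$ in the list of $c$, and set
\begin{equation*}
d \colon o_d \rhd_1 h \rhd_2 p, \qquad d^\ast \colon c \succ o_d, \qquad o_d \colon d^\ast \succ d.
\end{equation*}
All shapes in the resulting instance $I'$ belong to $\F$, and $I'$ obeys the degree bounds.
The next lemma therefore finishes the reduction.

\begin{lemma} \label{lemma:replace}
The instance $I'$ has a stable matching if and only if $I$ has one.
\end{lemma}
\begin{proof}
Given a matching $\mu$ of $I$, define a matching $\mu'$ of $I'$ by treating each modified doctor $d$ as follows.
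If $\mu(d) = c$, replace $(d,c)$ by $(d^\ast,c)$ and $(d,o_d)$.
Otherwise, add $(d^\ast,o_d)$.
Every stable matching of $I'$ has this form.
Indeed, it matches $d^\ast$ by Lemma~\ref{lemma:basic}(ii), and it matches $o_d$ by Lemma~\ref{lemma:basic}(i).

No edge at $o_d$ blocks $\mu'$.
The other edges of $I'$ correspond to the edges of $I$, with $(d^\ast,c)$ corresponding to $(d,c)$.
The ends of corresponding edges make the same comparisons with their partners in $\mu$ and in $\mu'$, with one exception.
If $\rhd_1$ is $\sim$ and $\mu(d) = c$, then $d$ strictly prefers its partner to $h$ in $I$, but is indifferent in $I'$.
Such an edge $(d,h)$ does not block $\mu$.
Hence $\mu$ is stable whenever $\mu'$ is.

Suppose that $\mu$ is stable, and consider an exceptional edge $(d,h)$.
Since $\rhd_1$ is $\sim$, so is $\rhd_3$.
In this case, the lists above place each doctor of degree three in the last tie of its middle hospital.
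Thus (B2) fails for $(d,h)$ in $\mu'$.
If $h$ is ordinary, then it is a hospital $o_i$ from Case~1 of Lemma~\ref{lemma:splitter}.
It is then matched in $\mu$, and hence in $\mu'$.
Thus (B1) also fails, and $\mu'$ is stable.
\end{proof}

Theorem~\ref{theorem:hardness} follows.
\end{proof}

\begin{corollary} \label{corollary:hardness}
Deciding whether a stable matching exists is {\rm NP}-complete even when all of the following hold.
\begin{itemize}
\item Every doctor has degree at most three, and every hospital has degree at most two.
\item Every hospital is indifferent among all its neighbors.
\item For neighbors $h,h'$ of a doctor $d$, we have $h \succ_d h'$ if and only if $h \in S$ and $h' \notin S$.
\end{itemize}
\end{corollary}
\begin{proof}
Carry out the reduction with the fork $\sC \sim \sC \succ \sO$ and $\beta = 2$.
Then $\rhd_3$ is $\sim$, and the splitters come from Case~2.
Every hospital's list is a single tie of length at most two.
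Every doctor's list has shape $\sC \sim \sC \succ \sO$, $\sC \succ \sO$, or $\sO \sim \sO$.
\end{proof}

\section{Useful Lemmas}
\label{section:useful}

Our algorithms first decide how well off each doctor is to be, and only then choose the partners.

Let $k_d$ be the number of ties of a doctor $d$.
Put $\rk_d(h) := i$ if $h$ lies in the $i$th best tie of $d$, and put $\rk_d(\emptyset) := k_d + 1$.
A \emph{level vector} is an integer vector $x$ indexed by $D$ with $1 \le x(d) \le k_d+1$ for all $d$.
Level vectors are compared coordinatewise.
The level vector of a matching $\mu$ is given by $x(d) = \rk_d(\mu(d))$.

Fix a level vector $x$.
For an edge $(d,h)$, we say that $d$ \emph{demands} $h$ at $x$ if $\rk_d(h) \le x(d)$, and that $d$ \emph{passes} $h$ at $x$ if $\rk_d(h) < x(d)$.
Let $A(x)$ be the set of edges $(d,h)$ with the following properties.
\begin{description}
\item[(A1)] $\rk_d(h) = x(d)$.
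\item[(A2)] $d \succsim_h d'$ for every doctor $d'$ who demands $h$ at $x$.
\item[(A3)] $d \succ_h d'$ for every doctor $d'$ who passes $h$ at $x$.
\end{description}
Let $D(x)$ be the set of doctors $d$ with $x(d) \le k_d$, and let $U(x)$ be the set of ordinary hospitals demanded by some doctor at $x$.
We call $x$ \emph{fair} if some matching in $A(x)$ covers $D(x)$.
We call $x$ \emph{full} if some matching in $A(x)$ covers $U(x)$.

Lowering a level vector creates no new demanding or passing.
Hence $x \le y$ implies $U(x) \subseteq U(y)$, and
\begin{equation} \label{eq:monotone}
x \le y, \quad (d,h) \in A(y), \quad x(d) = y(d) \quad \Longrightarrow \quad (d,h) \in A(x).
\end{equation}

We need the Mendelsohn--Dulmage theorem~\cite{MendelsohnD58}.
It states that if a bipartite graph has a matching covering a set on one side and a matching covering a set on the other side, then it has a matching covering both sets.
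Such a matching can be found in polynomial time, for example by weighted matching.

\begin{lemma} \label{lemma:level}
A level vector $x$ is the level vector of a stable matching if and only if it is fair and full.
The stable matchings with level vector $x$ are exactly the matchings in $A(x)$ that cover $D(x) \cup U(x)$.
\end{lemma}
\begin{proof}
Let $\mu$ be a matching with level vector $x$, and let $(d,h) \in \mu$.
Another edge $(d',h)$ blocks $\mu$ exactly when $d'$ demands $h$ and $d' \succ_h d$, or $d'$ passes $h$ and $d' \succsim_h d$.
So no edge blocks through (B2) if and only if $\mu \subseteq A(x)$.
No edge blocks through (B1) if and only if $\mu$ covers $U(x)$.
By (A1), a matching in $A(x)$ has level vector $x$ if and only if it covers $D(x)$.
This proves the second assertion.
The first follows by the Mendelsohn--Dulmage theorem.
\end{proof}

It is therefore enough to look for a vector that is both fair and full.
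Each property can be handled on its own by the next lemma, whose proof is postponed to Section~\ref{section:extreme}.

\begin{lemma} \label{lemma:extreme}
Let $x$ be a level vector of an arbitrary instance.
\begin{description}
\item[(i)] Among the fair vectors $y \ge x$ there is a least one, denoted by $\cl(x)$, and it can be computed in polynomial time.
If a doctor passes $h$ at $\cl(x)$ but not at $x$, then another doctor demands $h$ at $\cl(x)$.
\item[(ii)] In polynomial time, we can find a full vector $y \ge x$ or conclude that there is none.
\end{description}
\end{lemma}

Let ${\bf 1}$ be the all-one vector, and put $\ell := \cl({\bf 1})$.
By Lemma~\ref{lemma:level}, the level vector of every stable matching is at least $\ell$.
In Sections~\ref{section:separated} and \ref{section:degree}, $\mu$ denotes a fixed matching in $A(\ell)$ that covers $D(\ell)$.

\section{Weakly Separated Preferences}
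\label{section:separated}

This section treats the instances in which no list contains the pattern $\sC \succ \sO$.
Kamiyama's separation condition~\cite[Theorem~2]{Kamiyama24} also excludes $\sC \sim \sO$.

\begin{theorem} \label{theorem:separate}
Suppose that no doctor strictly prefers a closable hospital to an ordinary one.
Then a stable matching exists if and only if $\ell$ is full.
In particular, the instance can be solved in polynomial time.
\end{theorem}
\begin{proof}
If $\ell$ is full, then Lemma~\ref{lemma:level} gives a stable matching.
Conversely, let $\sigma$ be a stable matching, with level vector $y \ge \ell$.
Let $Z$ be the set of doctors $d$ such that $\sigma(d)$ is an ordinary hospital and $y(d) > \ell(d)$.

Take $d \in Z$, and put $h := \mu(d)$.
Since $h \succ_d \sigma(d)$, the hospital $h$ is ordinary by our hypothesis.
Moreover, $d$ passes $h$ at $y$.
So $h$ has a partner $d' := \sigma(h)$, and $d' \succ_h d$ by (A3).
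As $(d,h) \in A(\ell)$, condition (A2) shows that $d'$ does not demand $h$ at $\ell$.
Hence $y(d') > \ell(d')$, and $d' \in Z$.
We have shown that $\mu(Z) \subseteq \sigma(Z)$.
Both sets have $|Z|$ elements, so they are equal.

Each $h \in U(\ell) \setminus \sigma(Z)$ lies in $U(y)$, and so it has a partner $\sigma(h) \notin Z$.
This partner has the same level in $y$ and in $\ell$.
By \eqref{eq:monotone}, $(\sigma(h),h) \in A(\ell)$.
These edges, together with the edges of $\mu$ at $Z$, form a matching in $A(\ell)$ that covers $U(\ell)$.
\end{proof}

\section{Bounded-Degree Instances}
\label{section:degree}

The other two tractable classes bound the degrees of certain hospitals.
Neither bounds the degrees of the doctors.

\begin{theorem} \label{theorem:pivot}
Suppose that every ordinary pivot has degree at most two and every closable pivot has degree one.
Then a stable matching exists if and only if there is a full vector $y \ge \ell$.
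The instance can be solved in polynomial time.
\end{theorem}

\begin{theorem} \label{theorem:degree}
An instance can be solved in polynomial time under any one of the following conditions.
\begin{description}
\item[(i)] Every ordinary hospital has degree at most one.
\item[(ii)] Every ordinary hospital has degree at most two, and no doctor is indifferent between two distinct ordinary hospitals.
\item[(iii)] Every ordinary hospital has degree at most three, and every doctor lists at most one ordinary hospital.
\end{description}
\end{theorem}

These theorems are proved in Sections~\ref{section:proof_pivot} and \ref{section:proof_degree}.
We first show that they complete the dichotomy.

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
The hard cases are covered by Theorem~\ref{theorem:hardness}.
Since $\F$ is hereditary, a shape outside $\F$ cannot occur as part of any doctor's list.
If $\F$ does not contain $\sC \succ \sO$, then Theorem~\ref{theorem:separate} applies.
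It remains to treat the case where (H1) and (H2) both fail.

If $\Delta_\sO < \beta(\F)$, then $\Delta_\sO$ is $1$, $2$, or $3$, and condition (i), (ii), or (iii) of Theorem~\ref{theorem:degree} holds, respectively.
Suppose that $\Delta_\sO \ge \beta(\F)$.
As (H1) fails, there is no ordinary pivot or $\Delta_\sO \le 2$.
As (H2) fails, there is no closable pivot or $\Delta_\sC = 1$.
So Theorem~\ref{theorem:pivot} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:pivot}}
\label{section:proof_pivot}

The condition is necessary by Lemma~\ref{lemma:level}, and it can be tested by Lemma~\ref{lemma:extreme}(ii).
We show how to turn a full vector $y \ge \ell$ into a stable matching in polynomial time.

Call a pair $(y,\nu)$ a \emph{candidate} if
\begin{itemize}
\item $y \ge \ell$ is a level vector,
\item $\nu \subseteq A(y)$ is a matching that covers $U(y)$ and covers no closable hospital, and
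\item $y(d) = \ell(d)$ for every doctor $d$ with $\nu(d) = \emptyset$.
\end{itemize}
To obtain a first candidate, take a full vector $y \ge \ell$ and a matching in $A(y)$ covering $U(y)$.
Delete its edges at closable hospitals, and reset $y(d) := \ell(d)$ for every doctor $d$ who is now unmatched.
The result is a candidate by \eqref{eq:monotone}.

\begin{claim} \label{claim:same}
Let $(y,\nu)$ be a candidate, let $d \in D(\ell)$ satisfy $\nu(d) = \emptyset$, and put $h := \mu(d)$.
If a doctor $d' \neq \nu(h)$ demands $h$ at $y$, then it demands $h$ at $\ell$.
If it passes $h$ at $y$, then it passes $h$ at $\ell$.
\end{claim}
\begin{proof}
If either statement fails for $d'$, then
\begin{equation*}
\ell(d') \le \rk_{d'}(h) \le y(d') \qquad \mbox{and} \qquad \ell(d') < y(d').
\end{equation*}
The strict inequality shows that $d' \neq d$, that $d' \in D(\ell)$, and that $\nu(d')$ is an ordinary hospital.
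The hospitals $\mu(d')$ and $\nu(d')$ have ranks $\ell(d')$ and $y(d')$ in the list of $d'$.
Both differ from $h$, because $\mu(h) = d$ and $\nu(h) \neq d'$.
Hence $(\mu(d'),h,\nu(d'))$ is a fork of $d'$, and $h$ is a pivot.

Since $h$ has the two neighbors $d$ and $d'$, it must be ordinary.
Thus $h \in U(y)$, and $\nu$ covers $h$.
Its partner $\nu(h)$ is neither $d$ nor $d'$.
So $h$ is a pivot of degree at least three, a contradiction.
\end{proof}

Suppose that some $d \in D(\ell)$ is unmatched in $\nu$, while $h := \mu(d)$ has a partner $e := \nu(h)$.
Replace $(e,h)$ by $(d,h)$ in $\nu$, and reset $y(e) := \ell(e)$.
By Claim~\ref{claim:same}, the doctors who demand $h$ at the new vector are those who demand it at $\ell$, and the same holds for passing.
Since $(d,h) \in A(\ell)$ and $y(d) = \ell(d)$, the edge $(d,h)$ lies in the new set $A(y)$.
The other edges of $\nu$ stay in $A(y)$ by \eqref{eq:monotone}.
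The set of covered hospitals is unchanged, and $U(y)$ does not grow.
We therefore have a candidate again, and $|\nu \cap \mu|$ has increased by one.

After at most $|D|$ such exchanges, no further exchange is possible.
Then, for each $d \in D(\ell)$ that is unmatched in $\nu$, the hospital $\mu(d)$ is also unmatched in $\nu$.
Claim~\ref{claim:same} now applies to every doctor $d'$, and it gives $(d,\mu(d)) \in A(y)$.
Adding all these edges to $\nu$ yields a matching in $A(y)$ that covers $U(y)$ and $D(\ell) \supseteq D(y)$.
It is stable by Lemma~\ref{lemma:level}.
\qed

\subsection{Proof of Theorem~\ref{theorem:degree}}
\label{section:proof_degree}

Assume (i), and let $\sigma$ be a stable matching with level vector $y$.
Each $h \in U(\ell)$ is matched in $\sigma$ to its only neighbor $d$, and
$\rk_d(h) \le \ell(d) \le y(d) = \rk_d(h)$.
By \eqref{eq:monotone}, $(d,h) \in A(\ell)$.
Hence $\ell$ is full.
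So a stable matching exists if and only if $\ell$ is full, and this can be tested in polynomial time.

Now assume (ii) or (iii).
Start with $x := \ell$, and repeat the following steps.
\begin{description}
\item[Step 1.] If $x$ is full, return a stable matching with level vector $x$.
\item[Step 2.] Choose a hospital $h \in U(x)$ that is incident to no edge of $A(x)$.
\item[Step 3.] If every neighbor of $h$ demands $h$ at $x$, report that there is no stable matching.
Otherwise, take a neighbor $d$ that does not, raise $x(d)$ to $\rk_d(h)$, and then set $x := \cl(x)$.
\end{description}
At the start of each round, $x$ is fair, so Step~1 is justified by Lemma~\ref{lemma:level}.

To see that Step~2 is possible, note that under (ii) or (iii) each doctor has at most one edge of $A(x)$ leading to an ordinary hospital.
If every hospital in $U(x)$ had an edge in $A(x)$, then one such edge for each hospital would form a matching, and $x$ would be full.

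\begin{claim} \label{claim:unique}
At most one neighbor of the hospital $h$ chosen in Step~2 fails to demand $h$ at $x$.
\end{claim}
\begin{proof}
Under (ii), this follows from $h \in U(x)$.
Under (iii), the algorithm maintains the following property: whenever a doctor passes an ordinary hospital, another doctor demands that hospital.
The property holds for ${\bf 1}$, and $\cl$ preserves it by Lemma~\ref{lemma:extreme}(i).
Raising $x(d)$ to $\rk_d(h)$ also preserves it, since $h$ is the only ordinary neighbor of $d$.

If only one doctor $d'$ demanded $h$, then $d'$ would therefore not pass $h$, and $(d',h)$ would belong to $A(x)$.
This is contrary to the choice of $h$.
So at least two of the at most three neighbors of $h$ demand it.
\end{proof}

We show by induction that $x \le y$ at the start of each round, for every stable matching $\sigma$ with level vector $y$.
This holds for $x = \ell$.
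In Step~2, we have $h \in U(x) \subseteq U(y)$, so $h$ has a partner $d' := \sigma(h)$.
Since $(d',h) \in A(y) \setminus A(x)$, it follows from \eqref{eq:monotone} that $x(d') < y(d') = \rk_{d'}(h)$.
Thus $d'$ does not demand $h$ at $x$.
In particular, Step~3 never gives a negative answer when a stable matching exists.
By Claim~\ref{claim:unique}, the doctor $d$ taken in Step~3 is $d'$, so the raised vector is still at most $y$.
As $y$ is fair, this remains true after applying $\cl$.

Every completed round increases $\sum_d x(d)$.
Hence there are at most $|E|+1$ rounds, each taking polynomial time.
\qed

\section{Proof of Lemma~\ref{lemma:extreme}}
\label{section:extreme}

For a level vector $z$ and a set $N$ of vertices on one side, let $\Gamma_z(N)$ be the set of vertices joined to $N$ by an edge of $A(z)$.
Call $N$ \emph{deficient} if $|\Gamma_z(N)| < |N|$.
By Hall's theorem~\cite{Hall35}, a set on one side can be covered by a matching in $A(z)$ if and only if it has no deficient subset.
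If it cannot be covered, then we can find an inclusion-wise minimal deficient subset in polynomial time, by deleting vertices as long as the remaining set cannot be covered.

\begin{proof}[Proof of (i)]
Start with $z := x$.
While $z$ is not fair, take a minimal deficient set $N \subseteq D(z)$, and increase $z(d)$ by one for every $d \in N$.
The vector $z$ remains a level vector, so the process reaches a fair vector after at most $|E|$ steps.

To show that this vector is the least one, consider a step and a fair vector $y \ge z$.
We must prove that the set $T := \{d \in N \mid y(d) = z(d)\}$ is empty.
Let $\sigma \subseteq A(y)$ be a matching covering $D(y)$.
It covers $T$, and its edges at $T$ lie in $A(z)$ by \eqref{eq:monotone}.
So $\sigma(T) \subseteq \Gamma_z(N)$.

Suppose that $(d',h) \in A(z)$, where $d' \in N \setminus T$ and $h = \sigma(d)$ for some $d \in T$.
Then $d' \succsim_h d$ by (A2) at $z$.
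But $d'$ passes $h$ at $y$, so $d \succ_h d'$ by (A3) at $y$, a contradiction.
Hence $\Gamma_z(N \setminus T)$ is disjoint from $\sigma(T)$, and
\begin{equation*}
|\Gamma_z(N \setminus T)| \le |\Gamma_z(N)| - |T| < |N \setminus T|.
\end{equation*}
The minimality of $N$ gives $T = \emptyset$.

For the last assertion, consider the step in which a doctor $d$ begins to pass $h$.
Before this step, $d \in N$ and $z(d) = \rk_d(h)$.
If no other doctor demanded $h$ at $z$, then $h$ would belong to $\Gamma_z(N) \setminus \Gamma_z(N \setminus \{d\})$.
The set $N \setminus \{d\}$ would then be deficient, contrary to the minimality of $N$.
So another doctor demands $h$ at $z$, and it continues to do so as $z$ increases.
\end{proof}

\begin{proof}[Proof of (ii)]
Start with $z(d) := k_d+1$ for every $d$.
We decrease $z$ while keeping $y \le z$ for every full vector $y$.
If $z \ge x$ ever fails, we report that no full vector $y \ge x$ exists.
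Otherwise, if $z$ is full, we return $z$.
In the remaining situation, we perform one of the two steps below.
Each decreases $\sum_d z(d)$, so there are at most $|E|+1$ steps.

For $h \in U(z)$, call a doctor a \emph{favorite} of $h$ if it is among the best for $h$ of the doctors who demand $h$ at $z$.
To verify the steps, let $y \le z$ be any full vector, and let $\nu \subseteq A(y)$ be a matching covering $U(y)$.

\emph{Case 1: a favorite $d$ of some $h \in U(z)$ passes $h$ at $z$.}
We decrease $z(d)$ by one.
To justify this, suppose that $y(d) = z(d)$ before the step.
Then $d$ passes $h$ at $y$.
So $h \in U(y)$, and $\nu(h) \succ_h d$ by (A3).
But $\nu(h)$ demands $h$ at $y$, and hence at $z$.
This is impossible because $d$ is a favorite.

\emph{Case 2: no favorite of any $h \in U(z)$ passes $h$ at $z$.}
Then, for $h \in U(z)$, an edge $(d,h)$ belongs to $A(z)$ exactly when $d$ is a favorite of $h$.
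Take a minimal deficient set $W \subseteq U(z)$.
The set $\Gamma_z(W)$ is nonempty, since every hospital in $W$ has a favorite.
We decrease $z(d)$ by one for every $d \in \Gamma_z(W)$.

To justify this, we show that $T := \{d \in \Gamma_z(W) \mid y(d) = z(d)\}$ is empty before the step.
Put $W' := W \cap \Gamma_z(T)$.
Each $h \in W'$ has a favorite $d \in T$, who also demands $h$ at $y$.
So $h$ has a partner $d' := \nu(h)$, and $d' \succsim_h d$ by (A2).
Since $d'$ demands $h$ at $z$, it is a favorite of $h$ as well.
Hence $(d',h) \in A(z)$ and $z(d') = \rk_{d'}(h) = y(d')$, which means that $d' \in T$.
Thus $\nu$ matches $W'$ into $T$, and $|W'| \le |T|$.

No edge of $A(z)$ joins $W \setminus W'$ to $T$.
Therefore
\begin{equation*}
|\Gamma_z(W \setminus W')| \le |\Gamma_z(W)| - |T| < |W| - |W'|.
\end{equation*}
The minimality of $W$ gives $W' = \emptyset$.
Every doctor in $T$ is joined to $W$ by an edge of $A(z)$, so $T = \emptyset$.
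\end{proof}

\end{document}
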